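# Learning to Answer Conjunctive Queries without Labels: A Sharp Threshold for Randomly Incomplete Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for query answering over incomplete knowledge graphs (KGs) should predict the answers over a hidden completion, but these answers are rarely available for training or testing. We study the cost of their absence when examples are independent and each fact is observed independently, with a known probability that depends on its predicate. For a fixed monadic union of conjunctive queries, the worst-case cost is governed by one number $\sigma$: the least probability of observing all the atoms of a proper branch of the minimised query. If $\sigma\ge 1/2$, every model class of VC dimension $d$ can be learned to excess error $\varepsilon$ from $O(d/\varepsilon^2)$ unlabelled incomplete KGs, which is the same bound as with true labels. If $\sigma<1/2$, this fails already for a class of two models. The sample complexity then remains polynomial in $1/\varepsilon$, with exponent $1/\sigma$ up to a factor polylogarithmic in $1/\sigma$. For estimating the fraction of true answers we determine the exponent exactly: it is $2\max\{1,(1-\sigma)/\sigma\}$ for every such query. The upper bounds do not depend on the size or structure of the KGs.

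**Keywords:** Query answering · Knowledge graphs · Sample complexity · Population recovery

## 1 Introduction

A *knowledge graph* (KG) usually records only some of the true facts in its domain, so a symbolic query engine returns only some of the true answers. Learned models aim to recover the others. Pflueger, Tena Cucala, and Kostylev [11] formalised this as *inductive query answering*: a query is fixed, and a model must decide, given an unseen KG and a candidate constant, whether the candidate is an answer over the hidden completion of the KG.

Their task supplies training examples labelled according to the completion, and their benchmarks obtain such labels from hand-made completion rules. For a real KG, however, the completion is unknown. Query embedding methods [8] instead take their labels from the observed KG, which changes the prediction target. This raises a basic question: can a model be trained against the true answers when only incomplete KGs are ever seen, and at what cost?

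Some assumption on the missing facts is necessary. We assume that examples are independent and that each fact is observed independently, with a known probability depending on its predicate. The complete KGs may follow any distribution. Two difficulties remain.

1. *Overlapping Matches.* A true answer may have any number of matches, overlapping in any way. The probability of losing the answer thus depends on unobserved structure.
2. *Shared Noise.* The deletions that corrupt the label also corrupt the input of the model. Corrections for label noise that is independent of the input [7, 10] do not apply.

In this paper, we show that, for every monadic union of conjunctive queries, the cost is governed by the *survival probability* $\sigma$ of the most fragile branch of the query. The supervised bound $O(d/\varepsilon^2)$ can be attained without labels, for all model classes, if and only if $\sigma\ge1/2$. Below this threshold, we determine the exponent of $1/\varepsilon$ exactly for estimating the fraction of true answers, and up to a factor polylogarithmic in $1/\sigma$ for learning. For estimation with the one-atom query $\exists y.\,R(x,y)$, the exponent is that of lossy population recovery [12]. To our knowledge, it was not known for queries with joins.

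Our learner uses a symbolic preprocessing step, *signed augmentation*, which breaks the visible matches of the query and attaches a possibly negative weight to the resulting KG. Its analysis rests on a structural fact: under random deletions, the probability of losing every member of a family of overlapping matches behaves as it does for a random number of disjoint matches.

## 2 Preliminaries

We fix a finite set of unary and binary predicates. A *KG* is a finite set of facts over these predicates. A *conjunctive query (CQ)* $q(x)$ is a non-empty finite set of constant-free atoms, where $x$ is the answer variable and all other variables are existential. A *match* of a set $B$ of atoms in a pair $(\mathcal K,a)$ is a set $g(B)\subseteq\mathcal K$, where $g$ maps variables to constants and $g(x)=a$. We write $a\in q[\mathcal K]$ if $q$ has a match in $(\mathcal K,a)$. A *union of CQs (UCQ)* $Q$ is a non-empty finite set of CQs, and $Q[\mathcal K]=\bigcup_{q\in Q}q[\mathcal K]$.

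Homomorphisms between CQs are required to fix $x$. A UCQ is *minimal* if there is no homomorphism between two distinct CQs in it, and every homomorphism from one of its CQs to itself is an automorphism. Each UCQ is equivalent to a minimal one, which is unique up to renaming [3, 14]. We assume throughout that $Q$ is minimal.

The *branches* of a CQ are the connected components of its set of atoms, where two atoms are adjacent if they share an existential variable. A branch is *trivial* if it is a single atom $A(x)$ or $R(x,x)$, and *proper* otherwise. A CQ has a match if and only if each of its branches has one.

We use the VC theorem [15, Theorem 6.8]. It states that, for any fixed confidence, $O(d/\varepsilon^2)$ independent samples bring the empirical frequencies of all sets in a family of VC dimension at most $d$ within $\varepsilon$ of their probabilities, where $d\geq 1$.

## 3 Unlabelled Query Answering over Incomplete KGs

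Each predicate has a known *rate* in $(0,1]$. For an atom or fact $\alpha$, let $\rho_\alpha$ be the rate of its predicate.

**Definition 1.** A *source* is a probability distribution over pairs $(\mathcal K^*,a)$ of a KG and a constant. An *example* $(\mathcal K,a)$ is obtained by drawing $(\mathcal K^*,a)$ and keeping each $\alpha\in\mathcal K^*$ independently with probability $\rho_\alpha$. Its hidden *label* $f$ is $1$ if $a\in Q[\mathcal K^*]$ and $0$ otherwise. A *model* is a function $h$ from examples to $\{0,1\}$, and $\mathrm{err}(h)=\Pr[h(\mathcal K,a)\ne f]$.

In contrast to [11], the completion here is random and need not be a function of the observed KG. Any rules satisfied by the completions are part of the unknown source.

We consider procedures that receive $m$ independent examples, without labels, and must succeed with probability at least $2/3$ for every source.

- $m_{\rm learn}(d,\varepsilon)$ is the least $m$ such that, for every class $\mathcal H$ of models with VC dimension at most $d$, some procedure returns a model $h$ with $\mathrm{err}(h)\le\inf_{h'\in\mathcal H}\mathrm{err}(h')+\varepsilon$. The model $h$ need not belong to $\mathcal H$.
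- $m_{\rm est}(\varepsilon)$ is the least $m$ such that some procedure estimates $\Pr[f=1]$ to within $\varepsilon$.

Since $\Pr[a\in Q[\mathcal K]]$ can be estimated directly, the second task amounts to measuring how many answers a symbolic engine misses.

**Definition 2.** The *survival probability* $\sigma$ of $Q$ is the minimum of $\prod_{\alpha\in B}\rho_\alpha$ over all proper branches $B$ of the CQs in $Q$. If there are no proper branches, then $\sigma=1$.

*Example 1.* Let all rates equal $\rho$. The running example of [11], with body

$$\mathit{almaMater}(x,y_1)\wedge \mathit{professorAt}(y_1,y_2)\wedge \mathit{supervisedBy}(y_1,y_3)\wedge \mathit{wonNobel}(y_3,y_4),$$

has one branch, so $\sigma=\rho^4$. The CQ with body $R_1(x,y_1)\wedge\dots\wedge R_4(x,y_4)$ has four branches, and $\sigma=\rho$.

## 4 Signed Augmentation Approach

Our approach has three steps. We first reduce the label to statements that certain branches have no match (Sect. 4.1). We then define a family of weighted transformations of the observed KG (Sect. 4.2). Finally, we combine transformations with small weights to imitate one whose weights may be too large (Sect. 4.3).

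The upper bounds use only that every match of a proper branch survives with probability at least $\sigma$. In this section and Sects. 6.1 and 6.2, we therefore replace $\sigma$ by $1/2$ if it is larger. We put

$$L=\ln(1/\sigma),\qquad w_\alpha=\ln(1/\rho_\alpha)/L,\qquad w(T)=\sum_{\alpha\in T}w_\alpha .$$

Thus $\rho_\alpha=\sigma^{w_\alpha}$, and $w(T)\le1$ for every match $T$ of a proper branch. We omit the candidate $a$ from the notation when it is fixed.

### 4.1 Decomposition of Queries

For a set $J$ of branches, let $Z_J(\mathcal K)$ be $1$ if no branch in $J$ has a match in $\mathcal K$, and $0$ otherwise.

**Definition 3.** An *$(M,\eta)$-simulation* for $J$ is a randomised map from an example $(\mathcal K,a)$ to a KG $\mathcal K'$ and a real weight $W$, with $|W|\le M$, such that

$$\big|\,\mathbb E[W\,h(\mathcal K')]-Z_J(\mathcal K^*)\,\mathbb E[h(\mathcal K)]\,\big|\le\eta$$

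for every fixed $(\mathcal K^*,a)$ and every model $h$. A *weak* simulation need only satisfy this for $h\equiv1$.

**Lemma 1.** *There is a constant $c>0$, depending on $Q$, such that the following holds for all $M\ge 1$. If every set of proper branches of $Q$ has an $(M,c\varepsilon)$-simulation, then $m_{\rm learn}(d,\varepsilon)=O(dM^2/\varepsilon^2)$. If every such set has a weak one, then $m_{\rm est}(\varepsilon)=O(M^2/\varepsilon^2)$.*

*Proof.* We first extend the simulations to sets $J$ containing trivial branches. A trivial branch has just one possible match $\{\alpha\}$. Whenever such an $\alpha$ occurs in $\mathcal K$, delete it and multiply the weight by $1-1/\rho_\alpha$. Then run the simulation for the proper branches of $J$.

If none of these facts is in $\mathcal K^*$, nothing changes. If some such $\alpha$ is in $\mathcal K^*$, then observing and missing $\alpha$ lead to the same input, with total weight $\rho_\alpha(1-1/\rho_\alpha)+(1-\rho_\alpha)=0$. This agrees with $Z_J(\mathcal K^*)=0$. The weights are now bounded by some $M'=O(M)$.

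The label is a Boolean function of the values $Z_{\{B\}}(\mathcal K^*)$. Its multilinear expansion gives $f=\sum_Jc_JZ_J(\mathcal K^*)$, with coefficients depending only on $Q$. Let $(\mathcal K'_J,W_J)$ be the output of the simulation for $J$. The mean of $\sum_Jc_JW_J$ is within $c\varepsilon\sum_J|c_J|$ of $\Pr[f=1]$, so the claim on estimation follows from Chebyshev's inequality.

For learning, note that $\mathrm{err}(h)-\Pr[f=1]=\mathbb E[h(\mathcal K)-2f\,h(\mathcal K)]$. This is within $2c\varepsilon\sum_J|c_J|$ of the mean of

$$h(\mathcal K)-2\sum_Jc_JW_J\,h(\mathcal K'_J).\tag{1}$$

Round each $W_J$ randomly to $\pm M'$, preserving its conditional mean. Then (1) is a linear combination of $O(1)$ indicators, with coefficients $O(M)$. As $h$ ranges over $\mathcal H$, each indicator ranges over a family of VC dimension at most $d$. By the VC theorem, minimising the empirical mean of (1) over $O(dM^2/\varepsilon^2)$ examples gives excess error at most $\varepsilon$, provided $c$ is small enough. ∎

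### 4.2 Signed Augmentation of Knowledge Graphs

Fix a set $J$ of proper branches.

**Definition 4.** The *signed augmentation* of $\mathcal K$ with parameter $\xi\in\mathbb C$ starts from $\mathcal K'=\mathcal K$ and $W=1$. It visits each match $T$ in $\mathcal K$ of a branch in $J$ and, if $T$ is still contained in $\mathcal K'$, performs the following steps.

1. For each non-empty $S\subseteq T$, let $v_S=-\prod_{\alpha\in S}(e^{w_\alpha\xi}-1)$, and let $v=\sum_S|v_S|$.
2. If $v=0$, set $W=0$. Otherwise, choose $S$ with probability $|v_S|/v$, remove $S$ from $\mathcal K'$, and multiply $W$ by $v\cdot v_S/|v_S|$.

For fixed $Q$, this takes a number of arithmetic operations polynomial in $|\mathcal K|$.

*Example 2.* Consider the branch $R(x,y)\wedge A(y)$ with both rates equal to $\rho$. Let $\mathcal K^*=\{R(a,b),A(b)\}$, $\xi=L$, and $r=1/\rho-1$. With probability $\rho^2$ we observe all of $\mathcal K^*$, and then the mean of $Wh(\mathcal K')$ is

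$$-r\,h(\{A(b)\})-r\,h(\{R(a,b)\})-r^2h(\emptyset).$$

This exactly cancels the contributions of the three observations in which $a$ wrongly appears not to be an answer. Here $|W|=\rho^{-2}-1$, which is at most $1$ precisely when $\rho^2\ge1/2$.

To describe the general case, let $V$ be a finite set of facts and $\mathcal T$ a family of subsets of $V$. Let $Z_{\mathcal T}(U)$ be $1$ if $U$ includes no member of $\mathcal T$, and $0$ otherwise. With $\zeta_\alpha=\rho_\alpha e^{w_\alpha\xi}$, define the entire function

$$X_{\mathcal T,h}(\xi)=\sum_{S\subseteq U\subseteq V}Z_{\mathcal T}(U)\,h(S)\prod_{\alpha\in S}\rho_\alpha\prod_{\alpha\in U\setminus S}(\zeta_\alpha-\rho_\alpha)\prod_{\alpha\in V\setminus U}(1-\zeta_\alpha).\tag{2}$$

**Lemma 2.** *Let $V=\mathcal K^*$, and let $\mathcal T$ consist of all matches in $\mathcal K^*$ of the branches in $J$. The signed augmentation of $\mathcal K$ satisfies $\mathbb E[Wh(\mathcal K')]=X_{\mathcal T,h}(\xi)$, and $|W|\le1$ whenever $|\xi|\le\ln2$. Moreover, $X_{\mathcal T,h}(L)=Z_J(\mathcal K^*)\,\mathbb E[h(\mathcal K)]$.*

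*Proof.* For a vector $c$ of non-zero complex numbers indexed by $V$, define an operator on functions $g:2^V\to\mathbb C$ by

$$(P_cg)(Y)=\sum_{U\subseteq Y}g(U)\prod_{\alpha\in U}c_\alpha\prod_{\alpha\in Y\setminus U}(1-c_\alpha).$$

This is a tensor product of operators on single facts, and $P_cP_{c'}=P_{cc'}$. Let $c_\alpha=e^{w_\alpha\xi}$, and let $I_T$ be multiplication by the indicator of $T\subseteq Y$.

The operator $P_cI_TP_{1/c}$ acts as the identity on each fact outside $T$. On a fact $\alpha\in T$, it maps the pair $(g_0,g_1)$ of values without and with $\alpha$ to $(0,\,g_1+(c_\alpha-1)g_0)$. Hence $A_T=P_c(\mathrm{Id}-I_T)P_{1/c}$ satisfies

$$(A_Tg)(Y)=\begin{cases}g(Y)&\text{if }T\not\subseteq Y,\\ \sum_{\emptyset\ne S\subseteq T}v_S\,g(Y\setminus S)&\text{if }T\subseteq Y.\end{cases}$$

So $A_T$ describes the mean effect of visiting $T$. These operators commute, and those with $T\not\subseteq\mathcal K$ have no effect on subsets of $\mathcal K$. Given $\mathcal K$, the mean of $Wh(\mathcal K')$ is therefore $(P_cZ_{\mathcal T}P_{1/c}h)(\mathcal K)$. Averaging over $\mathcal K$ applies $P_\rho$ and gives $(P_\zeta Z_{\mathcal T}P_{\rho/\zeta}h)(V)$, which is (2).

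Since $1+|e^z-1|\le e^{|z|}$, each step has $v\le e^{w(T)|\xi|}-1$. This is at most $1$ when $|\xi|\le\ln2$. Finally, $\xi=L$ makes every $\zeta_\alpha$ equal to $1$, so only $U=V$ contributes to (2). ∎

### 4.3 Extrapolation

If $\sigma<1/2$, the desired parameter $L$ lies outside the disc $|\xi|\le\ln2$. We reach it with a formula of Carleman type [2], which is a dual form of the three-lines argument in [12]. Let $D=\{s\in\mathbb C:|1-s|\le1\}$.

**Lemma 3.** *Let $0<\tau<1/2$ and $0<\eta<1$. There is a complex measure $\mu$ on the circle $|s-\tau|=\tau$, of total variation at most $\frac{\tau}{1-2\tau}\eta^{2-1/\tau}$, such that $|\Phi(1)-\int\Phi\,d\mu|\le\eta$ for every function $\Phi$ that is continuous on $D$, holomorphic in its interior, and bounded by $1$ in modulus.*

*Proof.* Let $E(s)=\eta^{2-2/s}$. Between $\partial D$ and the small circle we have $1\le\mathrm{Re}(2/s)\le1/\tau$. So $E$ is bounded there, with modulus $\eta$ on $\partial D$ and $\eta^{2-1/\tau}$ on the small circle. Apply Cauchy's formula to this region with a disc around $0$ removed, and let the radius of that disc tend to $0$. As $E(1)=1$, we obtain

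$$\Phi(1)=\frac1{2\pi i}\oint_{\partial D}\frac{\Phi(s)E(s)}{s-1}\,ds-\frac1{2\pi i}\oint_{|s-\tau|=\tau}\frac{\Phi(s)E(s)}{s-1}\,ds .$$

The first term has modulus at most $\eta$. The second defines $\mu$, and the bound on its variation follows from $|s-1|\ge1-2\tau$. ∎

## 5 Cost of Missing Labels

We can now state our main result. The bounds are for $\varepsilon\to0$, and the hidden constants depend only on $Q$ and the rates.

**Theorem 1.** *In the setting of Definition 1, let $Q$ be a minimal UCQ with survival probability $\sigma$, and let $\lambda=(1-\sigma)/\sigma$.*

1. *If $\sigma\ge1/2$, then $m_{\rm learn}(d,\varepsilon)=O(d/\varepsilon^2)$ and $m_{\rm est}(\varepsilon)=\Theta(1/\varepsilon^2)$.*
2. *If $\sigma<1/2$, then $m_{\rm est}(\varepsilon)=O(\varepsilon^{-2\lambda})$ and $m_{\rm learn}(d,\varepsilon)=O(d\,\varepsilon^{-\kappa})$, where*
$$\kappa=\frac{24}{\sigma}\Big(1+\frac13\ln\frac1\sigma\Big)^6 .$$
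3. *If $\sigma<1/2$, then both $m_{\rm est}(\varepsilon)$ and $m_{\rm learn}(1,\varepsilon)$ are $\Omega\big((\varepsilon\ln\frac1\varepsilon)^{-2\lambda}\big)$. For learning, this holds for one fixed class of two models.*

Since $\lambda>1$ exactly when $\sigma<1/2$, the threshold is sharp for each individual query. The exponents in the theorem depend on the query only through $\sigma$.

No assumption is made on the architecture of the models. For instance, the networks of [11] with a fixed architecture and $p$ parameters of $b$ bits have $d\le pb$. The learner only changes their training data and loss, as in (1).

For the first query of Example 1, the threshold is $\rho=2^{-1/4}\approx0.84$. The estimation exponent is about $6.3$ at $\rho=0.7$, and it is $30$ at $\rho=1/2$. For the second query, which has the same number of atoms, it is still $2$ at $\rho=1/2$.

## 6 Proof of the Main Theorem

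### 6.1 Overlapping Matches

In this subsection, $V$ is any finite set of facts, and $\mathcal T$ is any family of subsets of $V$ with $w(T)\le1$ for all $T\in\mathcal T$. The empty set may be a member. Using principal powers and $0^0=1$, define for $s\in D$

$$F_{\mathcal T}(s)=\sum_{U\subseteq V}Z_{\mathcal T}(U)\prod_{\alpha\in U}s^{w_\alpha}\prod_{\alpha\in V\setminus U}(1-s^{w_\alpha}).$$

For $0<s\le1$, this is the probability that no member of $\mathcal T$ survives when each $\alpha$ is kept with probability $s^{w_\alpha}$. For real $\xi\le L$, we have $X_{\mathcal T,1}(\xi)=F_{\mathcal T}(\sigma e^\xi)$.

We differentiate (2) as in Russo's formula [13], and charge each pivotal fact to the first member that it completes. Fix a linear order $\prec$ on $\mathcal T$. For $\alpha\in T\in\mathcal T$, define a family on the smaller ground set $V\setminus T$ by

$$\mathcal T_{T,\alpha}=\{T'\setminus T:\ T'\in\mathcal T,\text{ and }\alpha\notin T'\text{ or }T'\prec T\}.$$

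Its members again have weight at most $1$. For $U\subseteq V\setminus\{\alpha\}$,

$$Z_{\mathcal T}(U)-Z_{\mathcal T}(U\cup\{\alpha\})=\sum_{T\ni\alpha}\mathbf 1[T\setminus\{\alpha\}\subseteq U]\;Z_{\mathcal T_{T,\alpha}}(U\setminus T).$$

Indeed, the summand for $T$ is $1$ exactly when $U$ includes no member of $\mathcal T$ and $T$ is the first member included in $U\cup\{\alpha\}$.

The three possible factors for $\alpha$ in (2) have derivatives $0$, $w_\alpha\zeta_\alpha$, and $-w_\alpha\zeta_\alpha$. Writing $h_R(S)=h(R\cup S)$, we get

$$X'_{\mathcal T,h}=-\sum_{T\in\mathcal T}\sum_{\alpha\in T}w_\alpha\zeta_\alpha\sum_{R\subseteq T\setminus\{\alpha\}}\ \prod_{\beta\in R}\rho_\beta\prod_{\beta\in T\setminus(R\cup\{\alpha\})}(\zeta_\beta-\rho_\beta)\cdot X_{\mathcal T_{T,\alpha},h_R}.\tag{3}$$

For $h\equiv1$, this simplifies to

$$-F'_{\mathcal T}(s)=\sum_{T\in\mathcal T}\sum_{\alpha\in T}w_\alpha\,s^{w(T)-1}F_{\mathcal T_{T,\alpha}}(s).\tag{4}$$

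**Lemma 4.** *There are $c_n\ge0$ with $\sum_nc_n\le1$ such that $F_{\mathcal T}(s)=\sum_{n\ge0}c_n(1-s)^n$ on $D$. In particular, $|F_{\mathcal T}|\le1$ on $D$.*

*Proof.* Put $u=1-s$ and use induction on $|V|$. Since $w(T)\le1$, the function $(1-u)^{w(T)-1}$ has non-negative Taylor coefficients. By (4) and the induction hypothesis, so does the derivative of $F_{\mathcal T}(1-u)$; for $V=\emptyset$ this derivative is zero. The constant coefficient is $Z_{\mathcal T}(V)\ge0$.

The series converges for $|u|<1$, and its value is a probability for $0\le u<1$. Letting $u\to1$ gives $\sum_n c_n\le1$. The identity extends to $\partial D$ by continuity. ∎

The function $(1-s)^n$ belongs to $n$ disjoint sets of weight $1$, so Lemma 4 is the structural fact mentioned in the introduction. For an arbitrary model $h$, we use a comparison along paths. Define the *cost* of a $C^1$ path $\xi:[0,1]\to\mathbb C$ as $\int_0^1\sigma e^{|\xi(t)|}|\xi'(t)|\,dt$.

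**Lemma 5.** *If a path starts at $L$ and has cost less than $1$, then $|X_{\mathcal T,h}|\le1$ at its endpoint for every $h:2^V\to\{0,1\}$.*

*Proof.* Let $k(t)=\sigma e^{|\xi(t)|}$ and $r(t)=1-\int_0^tk|\xi'|$, so that $0<r\le1$. We have $k(0)=r(0)=1$ and $|k'|\le k|\xi'|=-r'$ almost everywhere. Hence $k\ge r$.

We prove $|X_{\mathcal T,h}(\xi(t))|\le F_{\mathcal T}(r(t))$ for all $t$ by induction on $|V|$. At $t=0$, the left side is at most $Z_{\mathcal T}(V)=F_{\mathcal T}(1)$. For each fact $\beta$, both $|\zeta_\beta|$ and $\rho_\beta+|\zeta_\beta-\rho_\beta|$ are at most $k^{w_\beta}$. So (3) and the induction hypothesis give

$$\Big|\frac d{dt}X_{\mathcal T,h}(\xi(t))\Big|\le\sum_{T}\sum_{\alpha\in T}w_\alpha k^{w(T)}|\xi'|\,F_{\mathcal T_{T,\alpha}}(r)\le(-r')\sum_{T}\sum_{\alpha\in T}w_\alpha r^{w(T)-1}F_{\mathcal T_{T,\alpha}}(r).$$

The second inequality uses $k\ge r$ and $w(T)\le1$. By (4), the last expression is $\frac d{dt}F_{\mathcal T}(r(t))$. Integrating completes the induction. ∎

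We next construct a large region on which Lemma 5 applies.

**Lemma 6.** *There are $\tau\in(0,1)$ with $1/\tau\le\sigma^{-1}(1+L/3)^6$ and a function $\Xi$, holomorphic in a neighbourhood of $D$, such that*

- *$\Xi(1)=L$;*
- *each $\Xi(s)$ with $s\in D$ is reached from $L$ by a path of cost less than $1$; and*
- *$|\Xi(s)|\le\ln2$ for all $s\in D$ with $|s|\le\tau/6$.*

*Proof.* For $\mathrm{Re}\,y\ge0$, let

$$G(y)=\tfrac12+y-6\,\mathrm{Log}(1+y/9),\qquad \Lambda(y)=|G'(y)|\,e^{|G(y)|-\mathrm{Re}\,y}.$$

Note that $G'(y)=(y+3)/(y+9)$. For real $x\ge0$, we have $G(x)\ge\frac12+\frac x3$ and

$$(\ln\Lambda)'(x)=-\frac{6(x+2)}{(x+3)(x+9)}\le-\frac4{x+9}.\tag{5}$$

Let $y=x+i\psi$ with $x\ge 0$ and $|\psi|<\pi/2$. Then $|G'(y)|^2\le((x+3)^2+\psi^2)/(x+9)^2$, so

$$\ln\frac{|G'(y)|}{G'(x)}\le\frac{\psi^2}{2(x+3)^2}\le\frac{\psi^2}{2(x+9)}.$$

Integrating $G'$ vertically and using $\psi^2<3$ gives $(\mathrm{Im}\,G(y))^2\le\psi^2((x+3)^2+3)/(x+9)^2$. Also, $\mathrm{Re}\,G(y)=G(x)-3\ln(1+\psi^2/(x+9)^2)$ lies in $[0,G(x)]$. Therefore

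$$|G(y)|-G(x)\le\frac{(\mathrm{Im}\,G(y))^2}{2G(x)}\le\frac{3\psi^2(x^2+6x+12)}{(x+9)^2(2x+3)}\le\frac{3\psi^2}{2(x+9)}.$$

Adding the last two displays gives $\ln\Lambda(y)\le\ln\Lambda(x)+2\psi^2/(x+9)$. Since $-\ln\cos\psi\ge\psi^2/2$, inequality (5) now yields

$$\Lambda(x+i\psi)\le\Lambda(x_0)\qquad\text{whenever }0\le x_0\le x+\ln\cos\psi.\tag{6}$$

As $L\ge\ln2>1/2$, there is $Y>0$ with $G(Y)=L$, and $Y\le3L$. Let $\tau=e^{-Y}$. Then $1/\tau=e^{L-1/2}(1+Y/9)^6$, which gives the bound on $\tau$. Define

$$\Xi(s)=G(\mathrm{Log}(p/\tau)),\qquad\text{where }p=\tau+(1-\tau)s .$$

Clearly $\Xi(1)=L$.

For $s\in D$, consider the paths $p(t)=1+t(p-1)$ and $p_0(t)=1-t|p-1|$. They have the same speed, and $\tau\le p_0(t)\le\mathrm{Re}\,p(t)$. The image of $p(t)$ under $z\mapsto G(\mathrm{Log}(z/\tau))$ has cost

$$\frac\sigma\tau\,|p-1|\int_0^1\Lambda(\mathrm{Log}(p(t)/\tau))\,dt .$$

By (6), this is at most the cost of the image of $p_0(t)$. The latter image is a real path descending from $L$ within $[1/2,L]$, so its cost is at most $\sigma(e^L-e^{1/2})<1$.

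Finally, let $s\in D$ and $|s|\le\tau/6$. Since $|\mathrm{Log}(1+z)|\le|z|$ for $\mathrm{Re}\,z\ge0$, we have $|\mathrm{Log}(p/\tau)|\le1/6$. As $|G'|\le1$ on the right half-plane, $|\Xi(s)|\le\frac12+\frac16<\ln2$. ∎

### 6.2 Upper Bounds

Fix a set $J$ of proper branches, and let $V$ and $\mathcal T$ be as in Lemma 2. Let $\eta=c\varepsilon$, with $c$ from Lemma 1.

*Claim 1.* Here we work with $L=\ln2$. By Lemma 2, signed augmentation with $\xi=L$ is a $(1,0)$-simulation. Lemma 1 gives both upper bounds.

*Claim 2, estimation.* Let $\mathcal T|_{\mathcal K}$ consist of the members of $\mathcal T$ contained in $\mathcal K$, viewed as a family on $\mathcal K$. It can be computed from the example. The identity $P_cP_{c'}=P_{cc'}$ gives

$$\mathbb E[F_{\mathcal T|_{\mathcal K}}(s)]=F_{\mathcal T}(\sigma s)\qquad\text{for }s\in D.$$

Take $\mu$ from Lemma 3 for the circle of radius $\sigma$, and set $W=\mathrm{Re}\int F_{\mathcal T|_{\mathcal K}}(s/\sigma)\,d\mu(s)$. On this circle $s/\sigma\in D$, so Lemma 4 for $\mathcal T|_{\mathcal K}$ gives $|W|=O(\varepsilon^{2-1/\sigma})$. By Lemma 4 for $\mathcal T$, Lemma 3 applies to $F_{\mathcal T}$. Hence $\mathbb E[W]$ is within $\eta$ of $F_{\mathcal T}(1)=Z_J(\mathcal K^*)$. This is a weak simulation, and Lemma 1 gives $m_{\rm est}(\varepsilon)=O(\varepsilon^{2-2/\sigma})=O(\varepsilon^{-2\lambda})$.

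*Claim 2, learning.* Take $\tau$ and $\Xi$ from Lemma 6. By Lemma 5, the function $\Phi=X_{\mathcal T,h}\circ\Xi$ is bounded by $1$ on $D$. By Lemma 2, $\Phi(1)=Z_J(\mathcal K^*)\,\mathbb E[h(\mathcal K)]$.

Take $\mu$ from Lemma 3 for the circle of radius $\tau/12$. Draw $s$ from $|\mu|/\|\mu\|$ and run signed augmentation with $\xi=\Xi(s)$. Multiply the resulting weight by $\|\mu\|\frac{d\mu}{d|\mu|}(s)$ and take its real part.

Since $|s|\le\tau/6$, the final weight satisfies $|W|\le\|\mu\|=O(\varepsilon^{2-12/\tau})$. Moreover, $\mathbb E[Wh(\mathcal K')]=\mathrm{Re}\int\Phi\,d\mu$, which is within $\eta$ of $\Phi(1)$. The procedure depends on neither $h$ nor $\mathcal K^*$, so it is a simulation. Lemma 1 gives $m_{\rm learn}(d,\varepsilon)=O(d\,\varepsilon^{2-24/\tau})$, and $24/\tau\le\kappa$. ∎

### 6.3 Lower Bounds

Mixing the empty KG with a KG in which $a$ is an answer reduces the estimation of a coin's bias to our estimation task. Hence $m_{\rm est}(\varepsilon)=\Omega(\varepsilon^{-2})$, which completes Claim 1. For Claim 3, let $B$ be a proper branch of some $q\in Q$ that attains $\sigma<1/2$.

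*Step 1: Hard KGs.* Let $\mathcal K_0$ be obtained from $q\setminus B$ by replacing $x$ with $a$ and the other variables with distinct constants. For $S\subseteq B$, an *$S$-copy* is obtained from $S$ in the same way, with fresh constants for each copy. We claim that, in a KG consisting of $\mathcal K_0$ and finitely many copies, $a$ is an answer if and only if there is a $B$-copy.

A $B$-copy is clearly sufficient. Conversely, suppose that $g$ gives a match of some $q'\in Q$. Let $\pi$ map each constant back to its variable in $q$. Then $\pi\circ g$ is a homomorphism from $q'$ to $q$. By minimality, $q'=q$ and $\pi\circ g$ is an automorphism, which maps some branch $B'$ onto $B$.

By injectivity, $g$ sends no existential variable to $a$. The facts of $g(B')$ lie in copies, distinct copies share only $a$, and $B'$ is connected through existential variables. So $g(B')$ lies in a single copy. This copy projects onto $B$ and is therefore a $B$-copy.

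Let $h_0$ be the model that tests whether $B$ has a match, and let $h_1\equiv1$. A match of $B$ together with $\mathcal K_0$ gives a match of $q$. Hence, on a KG consisting of copies and any subset of $\mathcal K_0$, the model $h_0$ tests whether there is a $B$-copy. We take $\mathcal H=\{h_0,h_1\}$.

*Step 2: Hiding the partial copies.* Given a distribution $\nu$ on $\mathbb N$ and a number $t>0$, define a source as follows. The KG $\mathcal K^*$ consists of $\mathcal K_0$, a number $n\sim\nu$ of $B$-copies, and an independent $\mathrm{Poisson}(t)$ number of $S$-copies for each $S\subsetneq B$. Fresh constants are named according to a uniformly random ordering of the copies. The label is $\mathbf 1[n\ge1]$.

After deletion, the number $N$ of $B$-copies has distribution $\mathrm{Bin}(n,\sigma)$. For $S\subsetneq B$, the number of $S$-copies is $N_S+j_S$, where $j_S\le n$ counts the damaged $B$-copies. The $N_S$ are independent Poisson variables with means at least $\sigma t$, and they are independent of $n$, $N$, and the $j_S$. Given these counts, the observed KG is produced by ordering the copies at random and deleting facts of $\mathcal K_0$.

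Define the *ideal experiment* by omitting the terms $j_S$. A fixed shift changes a Poisson distribution by a vanishing amount in total variation as its mean grows. By dominated convergence over $n$, the distance between the joint laws of example and label in the two experiments tends to $0$ as $t\to\infty$. In the ideal experiment, the example is a randomised function of $N$ alone, and this function does not depend on $\nu$.

*Step 3: Two distributions.* This step adapts the construction for population recovery in [12]. Let $\beta$ be large, $b=1-1/\beta$, and $\gamma(n)=(1-b)b^n$. Define real numbers $\Delta(n)$ by

$$H(u)=\sum_n\Delta(n)u^n=\frac{1-b}3\,(1-u)\exp\Big(-\beta\,\frac{1+bu}{1-bu}\Big).$$

For $|u|<1/b$ we have $|H(u)|\le1-b$, so Cauchy's estimate gives $|\Delta(n)|\le\gamma(n)$. Also, $\sum_n\Delta(n)=H(1)=0$, and $\delta:=\Delta(0)=e^{-\beta}/(3\beta)$.

Let a tilde denote the image of a sequence under the kernel $n\mapsto\mathrm{Bin}(n,\sigma)$. Then $\tilde\gamma(j)=(1-\tilde b)\tilde b^j$ for $\tilde b=b\sigma/(1-b+b\sigma)$, and $\tilde\Delta$ has generating function $H(1-\sigma+\sigma z)$.

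Put $c_0=b(1-\sigma)$. If $u=1-\sigma+\sigma z$ with $|z|\le\tilde b^{-1/2}$, then

$$|bu-c_0|\le b\sigma+\frac{1-b}2<1-c_0,\qquad\text{so}\qquad\mathrm{Re}\,\frac{1+bu}{1-bu}\ge\frac{c_0}{1-c_0}=\lambda-O(1/\beta).$$

Thus $|H(u)|=O((1-b)e^{-\lambda\beta})$ for these $u$. Parseval's identity and $1-\tilde b\ge1-b$ give

$$\chi:=\sum_j\frac{\tilde\Delta(j)^2}{\tilde\gamma(j)}=O(e^{-2\lambda\beta}).\tag{7}$$

Since $\lambda>1$, we also have $\tilde\Delta(0)=o(\delta)$.

As $\sigma<1/2$, for large $\beta$ there is $\theta\in[1/2,1]$ with $(1-\theta)/\theta=\tilde\gamma(0)-2\gamma(0)$. Let $\nu_0$ be $\theta\gamma$ with additional mass $1-\theta$ at $0$, and let $\nu_\pm=\nu_0\pm\theta\Delta$. These are probability distributions. The choice of $\theta$ makes the events $n=0$ and $(n\ge1,N=0)$ equally likely under $\nu_0$. Hence, under $\nu_\pm$,

$$\Pr[n=0]-\Pr[n\ge1,N=0]=\pm\Gamma,\qquad\text{where }\Gamma=\theta\big(2\delta-\tilde\Delta(0)\big)\ge\delta/2.\tag{8}$$

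*Step 4: Reduction to testing.* Given a small $\varepsilon$, choose $\beta$ so that $\varepsilon=\delta/5$. The values of $\Pr[f=1]$ under $\nu_+$ and $\nu_-$ differ by $2\theta\delta>2\varepsilon$, so a successful estimate identifies the sign.

For learning, consider the ideal experiment. There $\mathrm{err}(h_1)=\Pr[n=0]$ and $\mathrm{err}(h_0)=\Pr[n\ge1,N=0]$. For any model $h$, the number $p_h=\Pr[h=1\mid N=0]$ does not depend on the sign, and

$$\mathrm{err}(h)\ge p_h\,\mathrm{err}(h_1)+(1-p_h)\,\mathrm{err}(h_0).$$

By (8), the excess error of $h$ is at least $p_h\Gamma$ under $\nu_+$, and at least $(1-p_h)\Gamma$ under $\nu_-$. So any model with excess error below $\Gamma/2$ identifies the sign. Note that $\varepsilon<\Gamma/2$.

Suppose that an estimator or learner succeeds with $m$ examples, and choose $t$ sufficiently large in terms of $m$ and $\varepsilon$. By Step 2, we obtain a test that identifies the sign from $m$ independent values of $N$, with probability at least $0.6$ under each sign. The total variation distance between $\tilde\nu_+^{\otimes m}$ and $\tilde\nu_-^{\otimes m}$ is then at least $0.2$.

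On the other hand, the $\chi^2$-divergence of each $\tilde\nu_\pm$ from $\tilde\nu_0$ is at most $\chi$, so this distance is at most $\sqrt{(1+\chi)^m-1}$. By (7), $m=\Omega(e^{2\lambda\beta})$. Since $e^\beta=1/(15\beta\varepsilon)$ and $\beta\le\ln(1/\varepsilon)$, Claim 3 follows. ∎

## 7 Related Work

*Query Answering over Incomplete KGs.* Embedding-based methods [8] and methods built on link predictors [1] take their supervision from the observed KG. The inductive approach of [11] assumes labels from the completion and studies the depth needed to represent the target function. Theorem 1 concerns the information needed to learn when those labels are absent. Yang, Lin, and Zhang [16] also model facts as randomly missing, and show that this distorts ranking metrics for KG completion.

*Learning from Corrupted Data.* Reweighting by known noise rates is standard for positive-unlabelled data and noisy labels [7, 10]. Our treatment of trivial branches in Lemma 1 is an instance of this idea. Corrupting already corrupted data further has been used to train generative models [4]. Signed augmentation combines further deletion with reweighting, and keeps the weights bounded however many matches there are.

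*Population Recovery.* In the lossy version of this problem [6], a distribution over bit strings must be estimated from samples in which each bit is revealed with probability $\sigma$. Moitra and Saks [9] gave a polynomial-time algorithm using complex analysis. Polyanskiy, Suresh, and Wu [12] proved that the sample exponent is $2\max\{1,(1-\sigma)/\sigma\}$; see also [5]. Their bounds correspond to our estimation bounds for $\exists y.\,R(x,y)$, and Lemma 3 and Step 3 of Sect. 6.3 are adaptations of their arguments. What is new here is the treatment of overlapping matches (Lemma 4), of models that read the corrupted KG (Lemmas 2, 5, and 6), and of the lower bound for each individual query.

## 8 Conclusion and Future Work

We have shown that, for independent examples and independent deletions with known rates, models for a monadic UCQ can be learned without labels within the supervised sample bound exactly when every proper branch survives with probability at least one half. We have also determined the sample exponent for estimating the fraction of true answers to every such query.

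Below the threshold, our upper and lower exponents for learning differ by a factor of at most $24(1+\frac13\ln\frac1\sigma)^6$. We do not know whether learning is ever strictly harder than estimation in this exponent. Our bounds concern the number of examples: signed augmentation is efficient for a fixed query, but we make no such claim for minimising (1) or for evaluating the estimator of Sect. 6.2. Further directions are correlated deletions, rates that must themselves be estimated, and dependent examples drawn from a single large KG.
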